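# Sawtooth Equilibria of Interacting Contour Stochastic Gradient Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Interacting contour stochastic gradient Langevin dynamics (ICSGLD) adapts a weight function until the *histogram* of energies is flat. We ask whether the energy *density* is then flat as well, and show that it is not. With $m$ bins on a fixed energy window, the mean-field equilibrium has a barrier of height $\log m+\log\log m+O(1)$ on every second contour, and a round trip through the window takes time of order $m/\log m$. For a Gaussian target in large dimension $d$, with bins starting at the minimum energy, the slowdown exceeds $1.88^d$ however fine the bins are. On a fixed window the barriers arrive late: the density first becomes flat, and is then overrun by an explicit rarefaction wave that does not depend on the target. One extra bit per message removes the barriers outside a boundary layer.

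## 1 Introduction

Flat-histogram methods (Wang & Landau, 2001; Liang et al., 2007) reweight a multi-modal distribution so that all energies are about equally likely, which lets a sampler move between modes through high-energy regions. Their weights are step functions of the energy, and a Langevin sampler cannot use these because their gradient vanishes. Contour stochastic gradient Langevin dynamics (CSGLD) (Deng et al., 2020) therefore interpolates the log-weights linearly between bin edges.

Deng et al. (2022) extended CSGLD to parallel chains that share their weights. Their algorithm, ICSGLD, uses a new random-field function, which forces a flat histogram for every value of the hyperparameter $\zeta$. They show that interaction reduces the fluctuations of the weights around an equilibrium. The equilibrium itself is described only as an $O(1/m)$ perturbation of the step-function solution, where $m$ is the number of bins.

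In this paper, we ask what landscape the chains explore at that equilibrium. A histogram cannot distinguish a flat density from one that rises across one bin and falls across the next. We show that ICSGLD selects the second. Our contributions are the following:

- We determine the equilibrium and the exact order of the slowdown it causes. Refining the partition makes the sampler slower, and the $O(1/m)$ bias estimate fails for every $\zeta$. Small mini-batch noise does not prevent the gradient multipliers from diverging.
- We prove a scaling limit for the mean-field trajectories. The density is flat at times $m\log m\ll t\ll m^2$. A sawtooth then spreads upward from the lowest bin with a universal profile, and covers the window at time $2m^2$.
- We give a tilted random-field function whose equilibrium density is flat to order $m^{-2}$ outside $O(\log m)$ bins, and whose round-trip time stays bounded.

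All results concern the mean-field system in the limit of vanishing learning rate. We do not study the fluctuations of the iterates around it.

## 2 Preliminaries

### 2.1 Interacting contour stochastic gradient Langevin dynamics

Let $\pi\propto e^{-U/\tau}$ on $\mathbb R^d$. Fix a window $[a,b]$, and put $\Delta=(b-a)/(m-2)$ and $u_i=a+(i-1)\Delta$ for $1\le i\le m-1$. Bin $i$ is $(u_{i-1},u_i]$, where $u_0=-\infty$ and $u_m=\infty$. Bins $2,\dots,m-1$ are *interior*, and contour $i$ is the level set $\{U=u_i\}$. Let $p_i$ be the probability of bin $i$ under $\pi$.

For a positive probability vector $\theta$, write
$$w_i=\zeta\log\theta(i),\qquad g_1=0,\qquad g_i=w_i-w_{i-1}\quad(i\ge2).$$
Let $W$ be the continuous function that equals $w_1$ on bin 1 and has slope $g_i/\Delta$ on bin $i$. This is $\zeta\log\Psi_\theta$ in Deng et al. (2022).

Let $\widehat U$ be an unbiased mini-batch estimate of $U$, and let $J$ be the bin containing it. Each of $P$ chains moves by
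$$\mathbf x_{k+1}=\mathbf x_k-\epsilon_kM_J\nabla\widehat U(\mathbf x_k)+\sqrt{2\tau\epsilon_k}\,\boldsymbol\xi_k,\qquad M_i=1+\tau g_i/\Delta ,$$
where $\boldsymbol\xi_k$ is standard Gaussian and $M_i$ is the *gradient multiplier*. The chains report their indices $J^{(p)}$, and the shared parameter is updated by
$$\theta_{k+1}(i)=\theta_k(i)+\frac{\omega_{k+1}}P\sum_{p=1}^P\theta_k(J^{(p)})\big(1_{i=J^{(p)}}-\theta_k(i)\big).\tag{1}$$

### 2.2 The mean-field system

We take $\widehat U=U$ except in Section 4.3. For fixed $\theta$ and vanishing learning rate, the invariant law is $\varpi\propto\pi e^{-W(U)}$. We make two assumptions, neither of which requires convexity.

**Assumption A1.** $U$ is $C^2$ with compact sublevel sets, $\int e^{-cU}<\infty$ for all $c>0$, and $a>\min U$.

**Assumption A2.** Under $\pi$, the energy has a bounded density $f$ on $[a,\infty)$, and $\ell=\log f$ is $C^2$ on $[a,b]$.

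By A1, $\varpi$ is normalizable exactly when $g_m>-\Delta/\tau$, and we consider only such $\theta$. Let $q_i$ be the probability of bin $i$ under $\varpi$. For every $P$, the mean field of (1) is
$$h_i(\theta)=\theta(i)\Big(q_i-\sum_j\theta(j)q_j\Big).$$
We write the mean-field system as $d\theta/dt=h(\theta)/\zeta$, so that $t$ corresponds to $\zeta\sum_k\omega_k$. Adding a constant to all $w_i$ does not change $\varpi$. Up to such a constant, the system is
$$dw_i/dt=q_i(w).\tag{2}$$
Thus $\theta$ is an equilibrium exactly when all $q_i$ equal $1/m$.

On the window, the energy has density $q_1\rho/\Delta$ under $\varpi$, where
$$\rho(u)=\frac{\Delta f(u)}{p_1}\,e^{w_1-W(u)},\qquad z_i=-\log\rho(u_i).$$
The intended outcome is $\rho\equiv1$. The number $z_i$ is the height of the remaining free energy at contour $i$.

We measure mobility by the *round-trip time* $\mathcal T$, defined by
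$$\mathcal T^{-1}=\inf\Big\{\tau\!\int|\nabla\phi|^2d\varpi:\ \phi\text{ Lipschitz},\ \phi=0\text{ on }\{U\le a\},\ \phi=1\text{ on }\{U\ge b\}\Big\}.$$
This capacity is the usual expression for the frequency of round trips of a Langevin diffusion (Lu & Nolen, 2015). Our proofs use only the definition.

## 3 Flat histograms and flat densities

### 3.1 A hidden leapfrog scheme

We first record that the equilibrium is well defined.

**Lemma 1 (Equilibrium).** *Under A1–A2, the mean-field system has exactly one equilibrium $\widehat\theta$, and every trajectory converges to it.*

Its shape is governed by an exact identity.

**Lemma 2 (Leapfrog identity).** *At $\widehat\theta$, for each $2\le i\le m-2$ there is $r\in(0,1)$ such that*
$$\frac{w_{i+1}-w_{i-1}}{2\Delta}=\frac{\ell(u_i+r\Delta)-\ell(u_i-r\Delta)}{2r\Delta}.$$

The value $w_i$ has dropped out. The odd and the even log-weights each follow $\ell$, and these equations never reduce the offset between them. That offset is set by the first bin, because for every $\theta$,
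$$z_1=L:=\log\frac{p_1}{\Delta f(a)}=\log m+O(1).$$

To describe the result, define
$$\alpha(A)=\log\frac{e^A-1}{A},\qquad \kappa(A)=e^{\alpha(A)+\alpha(-A)}=\Big(\frac{\sinh(A/2)}{A/2}\Big)^2,\qquad\sigma_i=(-1)^{i-1}.$$
The function $\alpha$ is an increasing bijection of $\mathbb R$. The *sawtooth of amplitude $A$* is the piecewise exponential $\rho$ with $z_i=\alpha(\sigma_iA)$. Its logarithm changes by $\pm A$ across each interior bin, and its average on each such bin is 1. All amplitudes therefore give the same histogram.

### 3.2 A tilted random-field function

To distinguish a rising bin from a falling one, each chain can also report which half of its bin it occupies. For a relative position $r\in(0,1]$ in an interior bin, put
$$\beta(r)=\tfrac12\quad(r\le\tfrac12),\qquad\beta(r)=\tfrac32\quad(r>\tfrac12).$$
Put $\beta=1$ in the two end bins. The *tilted* scheme keeps the sampling step and replaces (1) by
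$$\theta_{k+1}(i)=\theta_k(i)+\frac{\omega_{k+1}}P\sum_{p=1}^P\beta^{(p)}\,\theta_k(J^{(p)})\big(1_{i=J^{(p)}}-\theta_k(i)\big).$$
Its mean-field system is (2) with $\mathbb E_\varpi[\beta1_{J=i}]$ in place of $q_i$.

### 3.3 Related works

The closest results are the bias estimates of Deng et al. (2020, Theorem 1) and Deng et al. (2022, Lemma 1). To our knowledge, no sharper description of the equilibrium has been given. The convergence theory of Liang et al. (2007) and Fort et al. (2015; 2018) concerns step-function weights, for which the present effect does not arise.

Schulz et al. (2003) studied a different boundary error of Wang–Landau sampling, which occurs at the edges of the energy range. Interpolation between bin centres (Koh et al., 2015) and symmetric kernel updates (Junghans et al., 2014) are used in statistical physics. They lack the half-bin offset between bin $i$ and the point $u_i$ at which ICSGLD places $w_i$. Trebst et al. (2004) used round trips to assess flat-histogram methods.

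The linear mechanism is classical. It appears as the parasitic solution of the leapfrog rule (Dahlquist, 1956), and as the undamped error of quadratic spline interpolation at the knots (de Boor, 1978). Off-centring is a standard remedy for such modes, and our tilt is an instance of it. The problem here is nonlinear, and the amplitude is unbounded. For the scaling limit we use the comparison method for monotone schemes (Barles & Souganidis, 1991) with a period-two version of the perturbed test function of Evans (1989).

## 4 Convergence properties

We first describe the equilibrium and then the way it is reached. Proofs are in the supplementary material. In this section the window is fixed and $m\to\infty$. Constants may depend on $U,\tau,a,b$, but not on $m$, $i$ or $P$.

### 4.1 The equilibrium is a sawtooth

**Theorem 1 (Sawtooth equilibrium).** *Assume A1–A2, and let*
$$\Lambda=\alpha^{-1}(L)=\log m+\log\log m+O(1).$$
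*For every $\zeta>0$, the following hold at $\widehat\theta$.*

1. *For $2\le i\le m-1$, we have $z_i=\alpha(\sigma_i\Lambda)+O(1/m)$ and $M_i=\sigma_i\tau\Lambda/\Delta+O(1)$.*
2. *The total variation distance between the law of the energy and the uniform law on $[a,b]$ tends to 1.*
3. *The round-trip time satisfies $\mathcal T\asymp m/\log m$. The spectral gap of the Langevin diffusion is $O(\log m/m)$.*

The multipliers thus alternate in sign and have size $m\log m$, and the chains concentrate near every second contour.

With exact energies and vanishing learning rate, Lemma 1 of Deng et al. (2022) asserts that $\widehat\theta=\theta_\star+O(1/m)$, where $\theta_\star(i)\propto p_i^{1/\zeta}$. This cannot hold with a constant independent of $m$.

**Corollary 1 (Bias).** *For each fixed $\zeta>0$,*
$$\theta_\star(1)-\widehat\theta(1)\asymp\min\{1,m^{1/\zeta-1}\},\qquad\liminf_{m\to\infty}\|\widehat\theta-\theta_\star\|_1>0.$$
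*Reweighting $\varpi$ by $\widehat\theta(J)^\zeta$, as in Deng et al. (2020), assigns probability $O(1/m)$ to $\{U\le a\}$, whose true probability is $p_1$.*

The step that fails is the replacement of $W$ by a step function at a cost of $O(1/m)$. That cost is justified when neighbouring log-weights differ by $O(1/m)$, whereas at equilibrium they differ by about $\Lambda$. The central limit theorem of Deng et al. (2022) is centred at the equilibrium for fixed $m$, and is not contradicted.

### 4.2 Flatness is transient

Define
$$v(A)=2\alpha'(A)\alpha'(-A)=\frac12\Big[1-\Big(\coth\frac A2-\frac2A\Big)^2\Big].$$
On $[0,\infty)$, this function decreases strictly from $1/2$ to 0. Let $\mathcal A$ be its inverse on $(0,1/2]$, and set $\mathcal A=0$ on $[1/2,\infty]$.

**Theorem 2 (Universal rarefaction wave).** *Assume A1–A2, and start (2) from the uniform vector or from $\theta_\star$. There is a constant $C_0$ such that, for all fixed $x_0\in(0,1)$ and $S>0$,*
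$$\sup_{\substack{x_0m\le i\le m-1\\ C_0m\log m\le t\le Sm^2}}\Big|z_i(t)-\alpha\Big(\sigma_i\,\mathcal A\Big(\frac{im}t\Big)\Big)\Big|\longrightarrow0 .$$

The limit does not depend on the energy function, the dimension, the temperature, $\zeta$ or $P$. For $m\log m\ll t\ll m^2$, we have $\rho\to1$ uniformly away from the lower end of the window. The sawtooth reaches contour $i$ at time $2im$, and its amplitude later grows like $2t/(im)$. This happens even if the system starts at the intended solution $\theta_\star$.

The delay may explain why the effect is easy to miss. The multi-modal simulation of Deng et al. (2022) has $m=100$ and $\zeta\sum_k\omega_k\le180$, while $2m^2=20{,}000$.

### 4.3 Mini-batch noise

The same mini-batch $\mathcal B$ supplies the index and the gradient. The mean drift is therefore
$$-\nabla(U+\tau\overline W),\qquad\overline W(\mathbf x)=\mathbb E_{\mathcal B}\,W(\widehat U(\mathbf x)),$$
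and the limiting diffusion has invariant law $\varpi\propto\pi e^{-\overline W}$. We call $\theta$ a *mini-batch equilibrium* if this law is normalizable and $J$ is uniform when $\mathbf x\sim\varpi$ and $\mathcal B$ is independent of $\mathbf x$.

**Theorem 3 (Divergent multipliers).** *Assume A1, and let $a$ be a regular value of $U$. Suppose that for each of the finitely many batches, $\widehat U$ is $C^1$ and*
$$|\widehat U-U|+|\nabla\widehat U-\nabla U|\le\delta\quad\text{wherever }\min\{U,\widehat U\}\le b.$$
*There is $c=c(U,\tau,a,b)>0$ such that, if $\delta+1/m\le c$, every mini-batch equilibrium satisfies*
$$\frac1m\sum_{i=2}^{m-1}|M_i-1|\ \ge\ \frac{c\log m}{\delta+1/m}.$$

The noise may depend on $\mathbf x$ in any way. At $\delta=0$ the order is sharp by Theorem 1. We do not claim that an equilibrium exists when $\delta>0$.

### 4.4 Tilting restores a flat density

**Theorem 4 (Tilted scheme).** *Under A1–A2, the tilted mean-field system has exactly one equilibrium, and every trajectory converges to it. There is a constant $C$ such that, at this equilibrium,*
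$$\rho=1+O(m^{-2}),\qquad M_i=1+\tau\ell'(u_i)+O(1/m)$$
*on every bin with $C\log m\le i\le m-1$. The law of the energy is within $O(\log m/m)$ of the uniform law on $[a,b]$ in total variation, and $\mathcal T\asymp1$.*

Large multipliers remain in the first few bins, but they no longer propagate.

## 5 A Gaussian example

On a fixed window, the first bin carries far more mass than its neighbour. One might hope to avoid the sawtooth by starting the partition at the minimum energy, so that the first bin has the same width as the others. This fails even for a Gaussian target.

Let $U=|\mathbf x|^2/2$ and $u_i=i\Delta$. Write $\mathcal T_{jk}$ for the round-trip time between contours $j<k$. Write $\mathcal T^{\rm flat}_{jk}$ for its value when the energy density is $1/(m\Delta)$ between them. Let $\gamma$ be Euler's constant.

**Theorem 5 (Exponential slowdown).** *Let $d\ge4$ and $0<\Delta\le\tau$, and put*
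$$\Lambda_d=(d/2-1)(\gamma+\log2)-1.$$
*At the ICSGLD equilibrium, $|z_i-z_{i-1}|\ge\Lambda_d$ on every interior bin. For $\sqrt d\le j<k\le m-1$,*
$$\frac{\mathcal T_{jk}}{\mathcal T^{\rm flat}_{jk}}\ \ge\ \frac{\kappa(\Lambda_d)}2=(2e^\gamma)^{d/2+o(d)}.$$
*At the tilted equilibrium, the same ratio is at most an absolute constant.*

Here $\sqrt{2e^\gamma}=1.887\ldots$ For $d=100$ the slowdown exceeds $10^{22}$, although the target has no barriers of its own.

## 6 Conclusion

The flat histogram of ICSGLD conceals a sawtooth density. On a fixed window, the intended flat density appears only as a transient, and finer partitions raise the eventual barriers. Adding chains leaves the mean field unchanged, whereas tilting the update confines the barriers to a boundary layer. Theorem 2 for the stochastic iterates and Theorem 4 with noisy energies remain open.

---

# Supplementary material

Section A collects elementary facts. Section B treats the equilibrium, Section C the scaling limit, Section D mini-batches, Section E the tilted scheme, and Section F the Gaussian example.

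## A Preliminaries

### A.1 The density on one bin

Since $\alpha(A)=\log\int_0^1e^{Ar}dr$, the derivatives $\alpha'$ and $\alpha''$ are the mean and variance of a law on $[0,1]$. Hence $0<\alpha'<1$ and $0<\alpha''\le1/4$. Also $\alpha(A)-\alpha(-A)=A$, so $\alpha'(A)+\alpha'(-A)=1$ and $|v'|\le1/2$. For $A>0$,
$$\frac1{2+A}\le\alpha'(-A)=\frac1A-\frac1{e^A-1}\le\frac1A,\qquad A\le e^{-\alpha(-A)}\le1+A.\tag{3}$$

Put $D_i=z_i-z_{i-1}$. On an interior bin,
$$\log\rho(u_{i-1}+r\Delta)=-(1-r)z_{i-1}-rz_i+e_i(r).\tag{4}$$
Here $e_i$ is the deviation of $\ell$ from its chord. It does not depend on $\theta$, and
$$|e_i(r)|\le\varepsilon_i\,r(1-r),\qquad\varepsilon_i=\tfrac12\Delta^2\sup_{\text{bin }i}|\ell''|.$$
On a fixed window, $\varepsilon:=\max_i\varepsilon_i=O(m^{-2})$.

Let $R_i=q_i/q_1$. On an interior bin this is the average of $\rho$, so it is a smooth function $R_i(z_{i-1},z_i)$, strictly decreasing in both arguments. It is within a factor $e^{\pm\varepsilon_i}$ of $F(z_{i-1},z_i)$, where
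$$F(z',z)=e^{-z+\alpha(z-z')},\qquad F(\alpha(-A),\alpha(A))=1.\tag{5}$$
We need two further consequences of (4). Since $|e_2(r)|\le\varepsilon_2r$,
$$R_2=e^{-L+\alpha(-D_2+\vartheta)}\quad\text{for some }|\vartheta|\le\varepsilon_2.\tag{6}$$
Writing $\operatorname{osc}e_i=\max e_i-\min e_i$, we also have
$$e^{-\operatorname{osc}e_i}\kappa(D_i)\le\frac{R_i}\Delta\int_{\text{bin }i}\frac{du}\rho\le e^{\operatorname{osc}e_i}\kappa(D_i).\tag{7}$$

### A.2 Round trips

**Lemma 3.** *On a fixed window, if $q_1\asymp1/m$, then $\mathcal T\asymp I:=\int_a^bdu/\rho$.*

*Proof.* Put $\psi(u)=I^{-1}\int_a^u\rho^{-1}$ on the window, extended by 0 and 1. The gradient of $U$ is bounded on $\{U\le b\}$, and $q_1/\Delta\asymp1$. The test function $\psi(U)$ therefore gives
$$\mathcal T^{-1}\le C\int_a^b\psi'^2\rho=C/I.$$

For the converse, take a smooth probability density $\chi$ with compact support in $\{U<a\}$. Choose a vector $\mathbf e$ that translates this support into $\{U>b\}$, and set $\mathbf j=\mathbf e\int_0^1\chi(\cdot-r\mathbf e)\,dr$. Every admissible $\phi$ satisfies
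$$1=\int\chi(\mathbf x)\big(\phi(\mathbf x+\mathbf e)-\phi(\mathbf x)\big)d\mathbf x=\int_{\{a<U<b\}}\nabla\phi\cdot\mathbf j\,d\mathbf x.$$
On this region, $\mathbf j$ is bounded, $\pi\asymp1$, $f(U)\asymp1$ and $\varpi\asymp\rho(U)$. Hence the integral of $|\mathbf j|^2/\varpi$ over it is at most
$$C\int_{\{a<U<b\}}\rho(U)^{-1}d\pi\le CI.$$
Cauchy–Schwarz gives $1\le CI\int|\nabla\phi|^2d\varpi$. ∎

## B Equilibrium analysis

### B.1 Proof of Lemma 1

Use the clock $s=w_1(t)-w_1(0)$ in (2), so that $dt/ds=1/q_1\ge1$. A dot denotes $d/ds$. The system becomes
$$z_1=L,\qquad\dot z_i=R_i(z_{i-1},z_i)-1\quad(2\le i\le m-1),\qquad\dot g_m=R_m-R_{m-1},\tag{8}$$
where
$$R_m=\frac{e^{-z_{m-1}}}{\Delta f(b)}\int_b^\infty f(u)e^{-g_m(u-b)/\Delta}du.\tag{9}$$

For an interior bin, $R_i$ decreases from $\infty$ to 0 as $z_i$ runs through $\mathbb R$. The same holds for $R_m$ as $g_m$ runs through $(-\Delta/\tau,\infty)$, because $\{U>b\}$ has infinite volume. Solving the equations in order gives exactly one equilibrium.

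Suppose that the variables preceding a given one are bounded and converge to their equilibrium values. The drift of that variable points inward near both ends of its range, so it stays in a compact subinterval. Outside any fixed neighbourhood of its equilibrium value, the drift eventually points toward that value and is bounded away from zero. The variable therefore converges, and induction completes the proof. ∎

### B.2 Proof of Lemma 2

After cancelling $e^{-w_i}$, the equation $q_i=q_{i+1}$ reads
$$\int_0^1e^{\ell(u_i-r\Delta)+rg_i}dr=\int_0^1e^{\ell(u_i+r\Delta)-rg_{i+1}}dr.$$
The integrands are continuous, so they agree at some $r\in(0,1)$. Take logarithms and use $g_i+g_{i+1}=w_{i+1}-w_{i-1}$. ∎

### B.3 Proof of Theorem 1

We have $z_1=\alpha(\Lambda)$. Equation (6) with $R_2=1$ gives $D_2=-\Lambda+O(m^{-2})$, so $z_2=\alpha(-\Lambda)+O(m^{-2})$.

By Lemma 2, both $w_{i+1}-w_{i-1}$ and $\ell(u_{i+1})-\ell(u_{i-1})$ equal $2\Delta\ell'(u_i)+O(m^{-2})$. Thus $z_{i+1}-z_{i-1}=O(m^{-2})$. Summing over each parity gives the formula for $z_i$. The formula for $M_i$ follows from $g_i=D_i+O(1/m)$.

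By (4), $\rho$ is within a factor $1+O(1/m)$ of the sawtooth of amplitude $\Lambda$. The energies within $\Delta/\sqrt\Lambda$ of an even-indexed $u_i$ therefore have probability tending to 1. Their Lebesgue measure tends to 0, which proves part 2.

By (7),
$$I\sim(b-a)\kappa(\Lambda),\qquad\kappa(\Lambda)=e^L\,\frac{1-e^{-\Lambda}}\Lambda\asymp\frac m{\log m}.$$
Lemma 3 gives the order of $\mathcal T$. The function $\psi$ in its proof satisfies $\psi(u_i)=i/m+O(1/m)$, again by (7). Hence $\operatorname{Var}_\varpi\psi(U)\to1/12$, while its Dirichlet form is $O(1/I)$. This bounds the spectral gap. ∎

### B.4 Proof of Corollary 1

For $i\le m-1$,
$$\big(\widehat\theta(i)/\widehat\theta(1)\big)^\zeta=e^{z_i-L}f(u_i)/f(a).$$
This is of order 1 for odd $i$, and of order $e^{-\Lambda}$ for even $i$. So both $\widehat\theta(1)$ and $\widehat\theta(1)^\zeta/\sum_i\widehat\theta(i)^\zeta$ are $O(1/m)$. The latter is the reweighted probability of bin 1.

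Interior bins have $p_i\asymp1/m$, so $\theta_\star(1)\asymp\min\{1,m^{1/\zeta-1}\}$. This proves the first claim, and the second when $\zeta\le1$. When $\zeta>1$, the total mass of the even interior indices tends to $1/2$ under $\theta_\star$ and to 0 under $\widehat\theta$. ∎

## C The scaling limit

### C.1 Comparison and consistency

Define local amplitudes $A_i$ by $z_i=\alpha(\sigma_iA_i)$. Then $A_1=\Lambda$, and (8) becomes $\dot A_i=\Phi_i(A_{i-1},A_i)$, where
$$\Phi_i(A',A)=\sigma_i\,\frac{R_i\big(\alpha(-\sigma_iA'),\alpha(\sigma_iA)\big)-1}{\alpha'(\sigma_iA)}.$$
For either parity, $\Phi_i$ is increasing in $A'$. Scalar comparison and induction on $i$ give the following principle.

**Comparison.** Suppose that $\dot B_i\ge\Phi_i(B_{i-1},B_i)$ for $i>i_0$, that $B_{i_0}\ge A_{i_0}$ at all times, and that $B_i\ge A_i$ initially for $i>i_0$. Then $B_i\ge A_i$ at all times for $i\ge i_0$. The same holds with all inequalities reversed.

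**Lemma 4 (Consistency).** *Let $B(x,y)$ be smooth on $[0,1]\times[0,S]$. Define*
$$B_i(s)=B+\frac{\sigma_i}m\Big(\alpha'(B)-\frac12\Big)B_x,$$
*with the right side evaluated at $(i/m,s/m)$. Then, uniformly,*
$$m\big(\dot B_i-\Phi_i(B_{i-1},B_i)\big)=B_y+v(B)B_x+O(1/m).$$

*Proof.* By (5), $\partial_1F=-\alpha'(\sigma_iA)$ at $(\alpha(-\sigma_iA),\alpha(\sigma_iA))$. Hence, for bounded $A$ and $A'$,
$$\Phi_i(A',A)=\alpha'(-\sigma_iA)(A'-A)+O\big((A'-A)^2+\varepsilon\big).$$
Since $1+\sigma_i(2\alpha'(B)-1)=2\alpha'(\sigma_iB)$, we have
$$B_{i-1}-B_i=-2\alpha'(\sigma_iB)B_x/m+O(m^{-2}).$$
Combine these with $\dot B_i=B_y/m+O(m^{-2})$. ∎

### C.2 Proof of Theorem 2

Take $m$ large, put $s_0=1.2\log m$, and work on $0\le s\le s_0+Sm$.

**Step 1: a rough bound.** The uniform start has $z_i(0)=\log(p_1/(\Delta f(u_i)))$. The start at $\theta_\star$ has $z_i(0)=\log(p_i/(\Delta f(u_i)))=O(1/m)$ for $i\ge2$. In both cases $|A_i(0)|\le2\log m$. By (3) and (5),
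$$|\Phi_i(A,A)|\le2\varepsilon(2+|A|)\le|A|/m\qquad(|A|\ge1).\tag{10}$$
Comparison gives $|A_i(s)|\le2e^{s/m}\log m$. By (3),
$$|z_i|+e^{-z_i}=O(\log m).\tag{11}$$

**Step 2: the initial layer.** We claim that, uniformly in $i$,
$$-o(1)\le A_i(s_0)\le3\log m\ \text{ for all }i,\qquad A_i(s_0)=o(1)\ \text{ for }i\ge\sqrt m.\tag{12}$$

Let $\hat z_i$ solve the scalar equation $\dot z=e^{-z}-1$, with $\hat z_i(0)=z_i(0)$ for $i\ge2$. Take $\hat z_1(0)=L$ for the uniform start, and $\hat z_1(0)=0$ for the other start. The scalar flow is contracting, and $e^{\hat z_i}-1$ decays like $e^{-s}$. Therefore
$$0\le\hat z_1\le L,\qquad\hat z_i\ge-C/m,\qquad|\hat z_i-\hat z_{i-1}|\le C/m,\qquad|\hat z_i(s_0)|\le Cm^{-0.2}.$$
In particular, $\hat z$ solves the interior equations of (8) up to an error $C/m$.

Let $\tilde z$ solve these equations exactly, with the same initial values as $\hat z$ and with boundary value $\tilde z_1=\hat z_1$. Put $E=\max_i|\tilde z_i-\hat z_i|$. As long as $E\le0.1$, we have $|\partial_1R_i|\le\frac12e^{0.1+o(1)}\le0.6$ between $\hat z$ and $\tilde z$. Since $\partial_2R_i<0$,
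$$E(s)\le\int_0^s(0.6E+C/m).$$
Gronwall's inequality and continuity give $E\le Cm^{-0.28}$ on $[0,s_0]$. Thus $\tilde z_i(s_0)=o(1)$ uniformly.

Since $z_1\ge\tilde z_1$, comparison shows that each $A_i$ is at least the corresponding amplitude of $\tilde z$. Together with Step 1, this gives the first part of (12).

Next put $E_i=|z_i-\tilde z_i|$. We have $E_1\le L$. By (11) and $\partial_2R_i<0$, we also have $E_i(s)\le C\log m\int_0^sE_{i-1}$ for $s\le s_0$. Hence
$$E_i(s_0)\le L\,\frac{(C\log^2m)^{i-1}}{(i-1)!},$$
which tends to 0 uniformly for $i\ge\sqrt m$. This proves (12).

In Steps 3 and 4, we measure $s$ from $s_0$.

**Step 3: large amplitudes travel slowly.** Fix $K\ge1$, and set
$$\bar A_i=Ke^{s/m}+X_i,\qquad X_i=3\log m\cdot\exp\Big(\frac sm+\frac{4s}K+\sqrt m-\Big\lceil\frac i2\Big\rceil\Big).$$
By (12), $\bar A_i\ge A_i$ initially. Also $\bar A_1\ge\Lambda$ at all times, and $\dot{\bar A}_i=\bar A_i/m+4X_i/K$.

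For even $i$, we have $\bar A_{i-1}=\bar A_i$, so (10) gives $\dot{\bar A}_i\ge\Phi_i(\bar A_{i-1},\bar A_i)$.

For odd $i\ge3$, write $A=\bar A_i$ and $A'=\bar A_{i-1}=A+(e-1)X_i\le eA$. Since $-1<\partial_1\log F<0$, equations (3) and (5) give
$$F(\alpha(-A'),\alpha(A))\le e^{\alpha(-A)-\alpha(-A')}\le A'/A.$$
As $\alpha'(A)\ge1/2$,
$$\Phi_i(A',A)\le2\big(e^\varepsilon A'/A-1\big)\le2(e-1)X_i/K+C\varepsilon\le\dot{\bar A}_i.$$

Comparison yields $A_i\le\bar A_i$. For $i\ge9Sm/K$ and $s\le Sm$, we have $X_i=o(1)$. Since $K$ is arbitrary, for every $\delta>0$ there is $K_\delta$ such that, for large $m$,
$$A_i(s)\le K_\delta\qquad(i\ge\delta m,\ s\le Sm).\tag{13}$$

**Step 4: smooth barriers.** Fix a small $\delta>0$ and $K\ge K_\delta$. Let $B^0$ be smooth and nonincreasing, equal to $K$ on $(-\infty,-\delta]$ and to 0 on $[0,\infty)$.

The function $v\circ B^0$ is nondecreasing. So $\xi\mapsto\xi+yv(B^0(\xi))$ is a diffeomorphism for every $y\ge0$, and
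$$B\big(\xi+yv(B^0(\xi)),y\big)=B^0(\xi)$$
defines a smooth solution of $B_y+v(B)B_x=0$ with $B_x\le0$. If $B(x,y)>0$, then $x-yv(B)<0$. If $B(x,y)<K$, then $x-yv(B)>-\delta$. Hence, for $x>0$,
$$\min\Big\{K,\mathcal A\Big(\frac{x+\delta}y\Big)\Big\}\le B(x,y)\le\mathcal A\Big(\frac xy\Big).\tag{14}$$

Put $\eta=\delta/(1+S)$ and
$$B^-(x,y)=B(x+\delta y,y)-\eta(1+y),\qquad B^+(x,y)=B(x-3\delta-\delta y,y)+\eta(1+y).$$
With $B$ evaluated at the shifted point,
$$B^\pm_y+v(B^\pm)B^\pm_x=\pm\eta+\big(v(B^\pm)-v(B)\mp\delta\big)B_x.$$
Since $|v(B^\pm)-v(B)|\le\delta$, this is at least $\eta$ for $B^+$ and at most $-\eta$ for $B^-$. By Lemma 4, $B_i^+$ is a supersolution and $B_i^-$ is a subsolution for large $m$.

For the lower barrier take $i_0=1$. Initially $B_i^-=-\eta\le A_i$ by (12), and at all times $B_1^-\le K\le\Lambda$.

For the upper barrier take $i_0=\lceil\delta m\rceil$. Initially $B_i^+\ge\eta/2\ge A_i$ for $i\ge i_0$ by (12). At all times $B_{i_0}^+\ge K\ge A_{i_0}$ by (13).

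It follows that $B_i^-\le A_i\le B_i^+$ for $i\ge i_0$. The function $\mathcal A(x/y)$ is bounded and uniformly continuous on $[x_0/2,\infty)\times[0,S]$. Choose $K$ also larger than its supremum, and use (14). Letting $m\to\infty$ and then $\delta\to0$, we obtain
$$\sup_{i\ge x_0m,\ 0\le s\le Sm}\big|A_i(s)-\mathcal A(i/s)\big|\to0.\tag{15}$$

**Step 5: the original time.** Return to the unshifted clock. When $g_m>0$, equations (8), (9), (11) and the boundedness of $f$ give
$$\dot g_m\le R_m\le\frac{C\log m}{g_m}.$$
Also $g_m>-\Delta/\tau$ and $g_m(0)=O(\log m)$. Hence $|g_m|=O(\sqrt{m\log m})$. Summing (2) over $i$ and using (11),
$$t=\sum_{i=1}^m\big(w_i(t)-w_i(0)\big)=ms+O(m\log m).$$
Thus $s_0$ is reached by time $C_0m\log m$, where $C_0$ does not depend on $S$. Moreover $(s-s_0)/m=t/m^2+o(1)$ uniformly. Apply (15) with $S+1$ in place of $S$. The theorem follows from the uniform continuity of $\mathcal A(x/y)$ and the bound $\alpha'<1$. ∎

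## D Mini-batch noise: proof of Theorem 3

Add a constant to $w$ so that $\varpi=\pi e^{-\overline W}$. Expectations below are over $\mathbf x\sim\varpi$ and an independent batch. Put
$$V=\sum_{i=2}^{m-1}|g_i|,\qquad\eta=\delta+\Delta.$$
The left side of the theorem is $\tau V/(m\Delta)\asymp V$, so it suffices to show that $\eta V\ge c\log m$.

Choose $r_0>0$ such that $[a-3r_0,a+3r_0]\subset(\min U,b)$ contains no critical value. We may assume $\delta<r_0$. Let $\chi$ be smooth, equal to 1 on $[a-r_0,a+r_0]$, supported in $[a-2r_0,a+2r_0]$, and nonincreasing on $[a,\infty)$. Then $\psi=-\chi'1_{(a,\infty)}$ is a smooth probability density supported in $[a+r_0,a+2r_0]$.

**(i) The first weight is large.** On $\{U\le a-r_0\}$, every batch gives $J=1$, so $\overline W=w_1$ there. Thus $\pi(U\le a-r_0)e^{-w_1}\le1/m$, and
$$w_1\ge\log m-C>0.\tag{16}$$

**(ii) The interior weights are not large on average.** Since $ze^{-z}\le1/e$,
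$$\mathbb E[\psi(U)W(\widehat U)]=\int\psi(U)\overline We^{-\overline W}d\pi\le C.$$
Only interior values of $J$ contribute to the left side, and each has probability $1/m$. On the window, $|W|\le w_1+V$. If $J=i$ is interior and $u$ lies in bin $i$, then $|U-u|\le\eta$, so
$$|\psi(U)W(\widehat U)-\psi(u)W(u)|\le C\eta(w_1+V)+C|g_i|.$$
Averaging over $u$ and $i$ gives
$$\int\psi W\le C+C\eta(w_1+V).\tag{17}$$

**(iii) Integration by parts links the two.** Put $\mathbf n=\nabla U/|\nabla U|^2$. The vector field $\chi(U)\varpi\,\mathbf n$ is Lipschitz and compactly supported, so its divergence integrates to zero. Therefore
$$\mathbb E\Big[\chi(U)\frac{g_J}\Delta\,\mathbf n\cdot\nabla\widehat U\Big]=\mathbb E\big[\chi'(U)+\chi(U)(\operatorname{div}\mathbf n-1/\tau)\big]=O(1).$$
The event $J=1$ contributes nothing to the left side because $g_1=0$. On $J=m$ we have $\chi(U)=0$. If $J=i$ is interior and $u$ lies in bin $i$, then $\chi(U)\,\mathbf n\cdot\nabla\widehat U=\chi(u)+O(\eta)$. Averaging as before,
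$$\int\psi W-w_1=\int_a^b\chi W'=O(1+\eta V).\tag{18}$$

By (17) and (18), $w_1\le C+C\eta(w_1+V)$. For small $\eta$, this and (16) give $\eta V\ge c\log m$. ∎

## E The tilted scheme

For the tilted system, each interior $R_i$ in (8) is replaced by
$$R_i^\beta=\int_0^1\beta(r)\rho(u_{i-1}+r\Delta)\,dr.$$
This has the same monotonicity and limits as $R_i$. The proof of Lemma 1 therefore gives existence, uniqueness and convergence.

At equilibrium $R_i^\beta=1$, and $\beta$ is a probability density with values in $[\frac12,\frac32]$. In particular, $\rho$ takes the value 1 on each interior bin. It follows that
$$\tfrac23\le R_i\le2,\qquad\tfrac1{2m}\le q_1\le\tfrac3{2m},\qquad|\log\rho|\le|D_i|+\varepsilon_i\ \text{ on bin }i.\tag{19}$$

### E.1 Contraction

Write $D^\pm=\max\{\pm D,0\}$.

**Lemma 5.** *There is an absolute constant $\lambda<1$ such that, at the tilted equilibrium and for $2\le i\le m-2$,*
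$$D_{i+1}^+\le\lambda D_i^-+\varepsilon_i+\varepsilon_{i+1},\qquad D_{i+1}^-\le D_i^++\varepsilon_i+\varepsilon_{i+1}.$$

*Proof.* Let $r$ have density $\beta$. Define the continuous function $G$ by
$$\mathbb Ee^{G(D)r}=\mathbb Ee^{D(1-r)}.$$
The variable $r$ strictly stochastically dominates $1-r$, so $0<G(D)/D<1$ for $D\ne0$.

As $D\to0$, this ratio tends to $\mathbb E(1-r)/\mathbb Er=3/5$. As $D\to-\infty$, the two expectations are asymptotic to $1/(2|G|)$ and $3/(2|D|)$, so the ratio tends to $1/3$. Hence $\lambda=\sup_{D<0}G(D)/D<1$.

By (4), the equation $R_i^\beta=R_{i+1}^\beta$ reads
$$\mathbb Ee^{D_i(1-r)+e_i(r)}=\mathbb Ee^{-D_{i+1}r+e_{i+1}(r)}.$$
We have $|e_i(r)|\le\varepsilon_i(1-r)$ and $|e_{i+1}(r)|\le\varepsilon_{i+1}r$. So $-D_{i+1}+\vartheta'=G(D_i+\vartheta)$ for some $|\vartheta|\le\varepsilon_i$ and $|\vartheta'|\le\varepsilon_{i+1}$. Both inequalities follow. ∎

### E.2 Proof of Theorem 4

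By (6) and (19), $D_2=-\Lambda+O(1)<0$. Lemma 5 gives
$$|D_i|\le\lambda^{\lfloor(i-1)/2\rfloor}|D_2|+O(m^{-2}).$$
For $i\ge C\log m$, this is $O(m^{-2})$. The formula for $\rho$ follows from (19). The formula for $M_i$ follows from $g_i=D_i+\ell(u_i)-\ell(u_{i-1})$.

The remaining bins have total probability $O(\log m/m)$, and $1/q_1=\sum_iR_i=m+O(\log m)$. This gives the total variation bound.

By (7), bin 2 contributes $O(\Delta\kappa(\Lambda))=O(1/\log m)$ to $I=\int_a^bdu/\rho$. The bins $3\le i<C\log m$ together contribute $O(\Delta e^{\lambda\Lambda}\log m)=o(1)$. Thus $I\to b-a$, and Lemma 3 gives $\mathcal T\asymp1$. ∎

## F The Gaussian example: proof of Theorem 5

Put $\nu=d/2-1$, so that $\ell(u)=\nu\log u-u/\tau+\text{const}$.

**Barrier heights.** The mass of bin 1 lies in $(0,\Delta]$, where $W$ is constant. The proof of Lemma 2 therefore also applies at $i=1$, with $w_0=w_1$. For $1\le i\le m-2$, it gives
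$$w_{i+1}-w_{i-1}=\frac\nu r\log\frac{i+r}{i-r}-\frac{2\Delta}\tau\quad\text{for some }r\in(0,1).$$
As $r$ runs through $(0,1)$, the function $r^{-1}\log\frac{i+r}{i-r}$ increases from $2/i$ to $\log\frac{i+1}{i-1}$. Using the upper bound at even $i$ and the lower bound at odd $i$, we obtain
$$z_{2k+1}\le z_1,\qquad z_{2k}\ge z_1+\nu c_k-\frac\Delta\tau,\qquad c_k=\sum_{l=1}^k\frac2{2l-1}-\log(2k).$$
The sequence $c_k$ decreases, because $\frac2{2k+1}<\log\frac{k+1}k$. Its limit is $\gamma+\log2$. Hence $|D_i|\ge\Lambda_d>0$ on every interior bin.

**Round trips.** Cauchy–Schwarz along rays shows that radial test functions are optimal. Since $|\nabla U|^2=2U$,
$$\mathcal T_{jk}=\frac\Delta{2\tau q_1}\int_{u_j}^{u_k}\frac{du}{u\rho(u)},\qquad\mathcal T_{jk}^{\rm flat}=\frac{m\Delta}{2\tau}\log\frac kj.\tag{20}$$
For $i>j\ge\sqrt d$, concavity of $\ell$ gives $0\le e_i\le\nu/(8j^2)\le1/16$. Also $i\ge3$, so $\log\frac i{i-1}\le\frac3{2i}$. By (7) with $R_i=1$,
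$$\int_{\text{bin }i}\frac{du}{u\rho}\ge\frac{e^{-1/16}\kappa(\Lambda_d)}i\ge\frac{\kappa(\Lambda_d)}2\log\frac i{i-1}.$$
Summing over $j<i\le k$ and using $q_1=1/m$ proves the lower bound.

**The tilted scheme.** Here $\varepsilon_i\le d/i^2$ and
$$e^L=\int_0^1r^\nu e^{(1-r)\Delta/\tau}dr\in[2/d,\,e].$$
Equations (3), (6) and (19) give $|D_2|\le Cd$. Lemma 5 then gives $|D_3|\le Cd$ and
$$|D_{i+2}|\le\lambda|D_i|+4d/i^2.$$
Iterating yields $|D_i|\le Cd/i^2$ with an absolute constant. By (19), $|\log\rho|\le C$ on interior bins with $i>\sqrt d$, and $1/q_1\le2m$. Equation (20) now gives $\mathcal T_{jk}\le C\,\mathcal T_{jk}^{\rm flat}$. ∎
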